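\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathrm R}
\newcommand{\pto}{\overset{\mathbb P}{\longrightarrow}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}

\title{The critical penalty for monotone generalization\\ of high-dimensional gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stark and Steinberger showed that the generalization error of gradient descent on the ridge objective decreases at every iteration if the signal is random and isotropic and the penalty is at least the optimal one. We remove the random effects assumption in the proportional regime and obtain a condition that is both necessary and sufficient. For every deterministic signal there is a finite critical penalty such that the limiting out-of-sample error is monotone in the iteration number if and only if the penalty is at least critical. We bound this penalty explicitly. The bound is exact for signals that favor directions of large variance, and it equals the optimal ridge penalty under random effects.

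For signals that favor directions of small variance, no gradient descent iterate attains the error of optimally tuned ridge regression, and the plug-in penalty designed for random effects still gives a monotone error curve. Both statements fail under the opposite alignment. Finally, for arbitrary signals and a budget of $M$ iterations, we estimate the smallest penalty at which no iteration is harmful, using $O(Mnp)$ operations on the data.
\end{abstract}

\section{Introduction}

Running a learning algorithm for longer need not improve its predictions. For gradient descent on the least squares objective, the generalization error typically falls and then rises, so that one has to decide when to stop \citep{AKT}. An explicit $\ell_2$ penalty can make this decision unnecessary. In a linear model with $n$ observations, $p$ features, noise variance $\sigma^2$ and signal strength $\tau^2$, \citet[Theorem~2.5]{SS} proved that the error of regularized gradient descent (RGD) decreases monotonically to that of ridge regression whenever the penalty satisfies $\lambda\ge\sigma^2p/(\tau^2n)$.

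This theorem rests on the random effects assumption $\E(\beta\beta^\top)=\tau^2p^{-1}I_p$, under which the error splits into one term for each sample eigenvalue. For a fixed signal $\beta$ there is no such splitting, because the sample and population covariance matrices do not commute. Without a penalty, even the bias can then increase during training \citep{Amari}, and the error can have several descents \citep{HY,BM}. It is therefore not clear that any penalty makes the error monotone, nor that monotonicity is preserved when the penalty is raised.

In this paper we show that both are true when $p$ and $n$ grow proportionally. We also locate the transition and determine what it means for the comparison of implicit and explicit regularization.

\subsection{Our contributions}

We study the out-of-sample error of the discrete RGD iterates for a deterministic signal, a general covariance matrix and a design with four bounded moments.
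\begin{itemize}
\item Each step $t$ has a threshold $\lambda_t$: the step lowers the limiting error if $\lambda>\lambda_t$ and raises it if $\lambda<\lambda_t$. The whole curve is thus monotone if and only if $\lambda\ge\lambda_c:=\sup_t\lambda_t$. For every signal, $\lambda_c$ is at most an explicit finite number $\lambda^\sharp$ (Theorem~\ref{thm:main}(a)).
\item If the signal energy per direction increases with the population variance, then $\lambda_c=\lambda^\sharp$. Under random effects this is the threshold of \citet{SS} (Theorem~\ref{thm:main}(b),(c)).
\item If the energy per direction decreases with the population variance, optimally tuned ridge regression is strictly better than every gradient descent iterate, penalized or not. If the energy increases and is not constant, early stopping strictly improves on any positive optimal ridge penalty (Theorem~\ref{thm:bench}).
\item The same dichotomy decides whether the plug-in penalty of \citet{SS} yields a monotone curve (Theorem~\ref{thm:plug}). We also give a tuning rule that is valid for all signals (Theorem~\ref{thm:tune}).
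\end{itemize}
Our results are asymptotic and concern the initialization at zero. The theorem of \citet{SS} holds for every fixed design, but Remark~\ref{rem:fixed} shows that no statement of that generality is possible for a fixed signal.

\subsection{Notation and definitions}

For an $n\times p$ design $X$ with rows $x_i^\top$, let $\hat\Sigma_n=X^\top X/n$ and $K=XX^\top/n$, and let $s_1$ be their largest eigenvalue. Euclidean and spectral norms are written $\|\cdot\|_2$, and $\mathbb C^+$ is the open upper half-plane. The divided difference of a function $f$ is $f[s,x]=(f(s)-f(x))/(s-x)$, with $f[s,s]=f'(s)$. By Chebyshev's inequality we mean that two nonincreasing functions have nonnegative covariance under any probability measure.

\section{Asymptotic properties of regularized gradient descent}\label{sec:main}

\subsection{Definition and risk measure}

We observe $y=X\beta+u$. For $\lambda\ge0$, RGD on the objective $(2n)^{-1}\|y-Xb\|_2^2+\frac\lambda2\|b\|_2^2$ is
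\[
\hat\beta_0(\lambda)=0,\qquad
\hat\beta_{t+1}(\lambda)=\hat\beta_t(\lambda)-\frac1{\hat s+\lambda}\Bigl\{(\hat\Sigma_n+\lambda I_p)\hat\beta_t(\lambda)-\frac{X^\top y}n\Bigr\},
\]
where $\hat s=\hat s(X)>0$ is an upper estimate of $s_1$. This is the step size rule of \citet[Theorem~3.10]{SS}. Every step size allowed in their monotonicity theorem has this form with $\hat s\ge s_1$. For $\lambda>0$ we write $\hat\beta_\infty(\lambda)=(\hat\Sigma_n+\lambda I_p)^{-1}X^\top y/n$ for the ridge estimator.

If a test point has covariance matrix $\Sigma_n$, the excess prediction error of an estimator $\hat\beta$ is
\[
\ell(\hat\beta)=(\hat\beta-\beta)^\top\Sigma_n(\hat\beta-\beta).
\]
\citet{SS} work with $\E(\ell(\hat\beta)\mid X)$, an average over both signal and noise. We treat the realized error $\ell$ itself, as well as its average over the noise.

\subsection{Replacing the random effects assumption}

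Let $(a_j,v_j)_{j\le p}$ be the eigenvalues and orthonormal eigenvectors of $\Sigma_n$.

\begin{assumptions}
The following hold throughout, as $n\to\infty$.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\gamma_n=p/n\to\gamma\in(0,\infty)$.
\item $X=Z\Sigma_n^{1/2}$. The entries of $Z$ and $u$ are jointly independent and centered, with uniformly bounded fourth moments. Those of $Z$ have variance $1$ and those of $u$ have variance $\sigma^2>0$.
\item $\|\Sigma_n\|_2\le C$, and $p^{-1}\sum_j\delta_{a_j}$ converges weakly to $H$, where $H((0,\infty))>0$.
\item $\beta$ is deterministic, and $\sum_j(v_j^\top\beta)^2\delta_{a_j}$ converges weakly to a finite measure $G$, where $G((0,\infty))>0$.
\item $\mathbb P(s_1\le\hat s)\to1$, and $\hat s\pto\bar s$ for a constant $\bar s$.
\end{enumerate}
\end{assumptions}

Assumption (A4) imposes no relation between $G$ and $H$. For instance, $\beta$ may be sparse, or an eigenvector for an isolated eigenvalue of $\Sigma_n$. Under the design assumptions of \citet{SS}, any constant $\hat s>C(1+\sqrt\gamma)^2$ satisfies (A5), by their Lemma~C.1.

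Some of our results concern the following classes, which are versions of the alignment conditions used for ridge regression by \citet{WX}. Suppose that $dG=b\,dH$ on $(0,\infty)$ for a function $b:(0,\infty)\to[0,\infty)$. We call the signal \emph{aligned} if $b$ can be chosen nondecreasing, \emph{anti-aligned} if it can be chosen nonincreasing, and \emph{flat} if it can be chosen equal to a constant $\tau^2$. A flat signal is both aligned and anti-aligned. Under the random effects model of \citet[Section~3]{SS}, the measure in (A4) converges in probability to $\tau^2H$, so that model corresponds to the flat case.

\begin{remark}[On fixed designs]\label{rem:fixed}
Let $\Sigma_n=\operatorname{diag}(1,9)$, $\hat\Sigma_n=\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)$ and $\beta=(2,1)^\top$. A first step of size $\eta$ raises $\E(\ell\mid X)$ by at least $-2\eta\beta^\top\Sigma_n\hat\Sigma_n\beta=14\eta$, whatever the penalty. A monotonicity theorem for fixed signals must therefore use the way in which $X$ is sampled.
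\end{remark}

\subsection{Generalization error of RGD}

Under (A1)--(A3), the spectral distribution of $K$ converges weakly, almost surely, to a law $\bar F$ on $[0,\infty)$. Its Stieltjes transform $v(z)=\int(s-z)^{-1}d\bar F(s)$ satisfies
\begin{equation}\label{eq:MP}
v(z)=-\Bigl(z-\gamma\int\frac{a\,dH(a)}{1+av(z)}\Bigr)^{-1},\qquad z\in\mathbb C^+.
\end{equation}
See \citet{MP} and \citet{Pan}, whose Lindeberg condition follows from the fourth moment bound. Put $m_k=\int a^kdH$ and $V=\sigma^2+\int a\,dG$. For $\lambda>0$ define
\[
\kappa_\lambda=\frac1{v(-\lambda)},\qquad
L(\lambda)=\frac{\sigma^2}{\kappa_\lambda}+\int\frac{a\,dG(a)}{a+\kappa_\lambda}.
\]
Since $\kappa_\lambda\ge\lambda$ is strictly increasing, $L$ is strictly decreasing and $L(\lambda)\le V/\lambda$. Next let
\[
\Gamma=\Bigl\{\zeta\in\mathbb C^+:\gamma\int\frac{a^2dH(a)}{|\zeta-a|^2}=1\Bigr\},\qquad
B_*=\inf_{\zeta\in\Gamma}\int\frac{a^2dG(a)}{|\zeta-a|^2}.
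\]
Every point of $\Gamma$ is within distance $\sqrt{\gamma m_2}$ of $[0,C]$. Hence
\begin{equation}\label{eq:sharp}
\lambda^\sharp:=\inf\{\lambda>0:L(\lambda)\le B_*\}\ \le\ \frac{V\,(C+\sqrt{\gamma m_2})^2}{\int a^2dG}<\infty.
\end{equation}

We first record that the error curve has a deterministic limit. Limits of this type are known under various conditions \citep{BM,Cheng,SKD}. We include a proof because we need uniformity in $t$ under four moments, and because the representation \eqref{eq:limit} that it provides is used in all later arguments.

\begin{lemma}\label{lem:limit}
For $t\in\mathbb N_0$ and $\lambda\ge0$, $\ell(\hat\beta_t(\lambda))$ converges in probability to a constant $\R_t(\lambda)$. For $\lambda>0$, the limit $\R_\infty(\lambda)=\lim_t\R_t(\lambda)$ exists, and for any random $\hat\lambda\pto\lambda$,
\[
\sup_{t\in\mathbb N_0\cup\{\infty\}}\bigl|\ell(\hat\beta_t(\hat\lambda))-\R_t(\lambda)\bigr|\pto0.
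\]
If $\hat\lambda=\lambda$, this also holds with $\E(\ell(\cdot)\mid X)$ in place of $\ell(\cdot)$.
\end{lemma}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Consider Assumptions \textup{(A1)--(A5)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are numbers $\lambda_0,\lambda_1,\ldots\in[0,\lambda^\sharp]$ such that
\[
\sign\bigl(\R_t(\lambda)-\R_{t+1}(\lambda)\bigr)=\sign(\lambda-\lambda_t)\qquad\text{for all }t\in\mathbb N_0,\ \lambda>0.
\]
In particular, for $\lambda>0$ the sequence $(\R_t(\lambda))_{t\ge0}$ is nonincreasing if and only if $\lambda\ge\lambda_c:=\sup_t\lambda_t$, and $\lambda_c\le\lambda^\sharp<\infty$.
\item If the signal is aligned, then $\lambda_c=\lambda^\sharp$. For $0<\lambda<\lambda_c$, the sequence is strictly increasing from some $t$ on.
\item If the signal is flat, then $\lambda_c=\lambda^*:=\sigma^2\gamma/\tau^2$.
\end{enumerate}
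\end{theorem}

By Lemma~\ref{lem:limit}, the theorem describes individual runs of the algorithm. For a positive $\lambda\ge\lambda_c$, the largest increase of the realized error between any two iterations tends to zero in probability. For $0<\lambda<\lambda_c$, some fixed step increases the error by at least a fixed amount, with probability tending to one.

The bound $\lambda^\sharp$ has a simple interpretation. The curve $\Gamma$ parametrizes the bulk of the sample spectrum. The integral defining $B_*$ averages the signal against the overlaps of sample and population eigenvectors computed by \citet{LP}, and so measures the signal that is visible at a given sample eigenvalue. The number $L(\lambda)$ is the limit of $y^\top(K+\lambda I_n)^{-1}y/n$. Identity \eqref{eq:step} below writes the gain from one step as a nonnegative term plus a weighted integral of the visible signal minus $L(\lambda)$. The existence of the thresholds $\lambda_t$ needs a separate argument, which uses the sign pattern of a polynomial recursion.

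\begin{remark}[On computing $\lambda_c$]\label{rem:edge}
For aligned signals, $\lambda_c$ does not depend on $\bar s$. Suppose that a real number $\zeta_-$ lies to the left of the support of $H|_{(0,\infty)}$ and solves $\gamma\int_{(0,\infty)}a^2(a-\zeta_-)^{-2}dH=1$. Then
\begin{equation}\label{eq:edge}
B_*=\int_{(0,\infty)}\frac{a^2\,dG(a)}{(a-\zeta_-)^2}.
\end{equation}
For example, let $\gamma=1$, $H=(\delta_1+\delta_3)/2$, $G=\delta_3$ and $\sigma^2=1/4$. Then $\zeta_-=0$ and $B_*=1$, and $L(\lambda)=1$ means $\kappa_\lambda=1$. By \eqref{eq:MP}, $\lambda_c=3/8$. The random effects formula, with $\tau^2=\lim\|\beta\|_2^2=1$, gives the insufficient penalty $1/4$.
\end{remark}

We next compare the iterates with the benchmark $\R^*=\inf_{\lambda>0}\R_\infty(\lambda)$. Under random effects, ridge regression is a linear Bayes estimator, and \citet[Proposition~2.4]{SS} show that no iterate improves on it. Their conclusion extends to a class of signals for which the Bayes argument is unavailable.

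\begin{theorem}\label{thm:bench}
Consider Assumptions \textup{(A1)--(A5)}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let the signal be anti-aligned. Then $\R_t(\lambda)>\R^*$ for all finite $t\ge1$ and all $\lambda\ge0$. If $\R^*$ is attained at $\lopt>0$, then $\R_t(\lopt)$ decreases strictly to $\R^*$ for $t\ge2\bar s/\lopt$.
\item Let the signal be aligned but not flat. If $\R^*$ is attained at $\lopt>0$, then $\lopt<\lambda_c$, and $\R_t(\lopt)<\R^*$ for all sufficiently large finite $t$.
\end{enumerate}
\end{theorem}

We close this section with the most closely related results. \citet[Corollary~3]{Lolas} proved monotonicity of penalized gradient flow under random effects. \citet[Proposition~3.11]{HRS} allow a fixed signal. They give a sufficient condition, in terms of the sample eigenvectors, for monotonicity of a penalized \emph{in-sample} error of gradient flow. Their transfer to out-of-sample error requires an effective rank that is small compared with $n$, which excludes the present regime. \citet{BZ} find a sharp boundary for the usefulness of early stopping in a kernel classification model with an isotropically distributed target. To our knowledge, Theorem~\ref{thm:main} is the first threshold theorem for the out-of-sample error with an arbitrary fixed signal and an anisotropic design.

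\citet{SKD} show that ridge regression is asymptotically optimal among all continuous spectral filters exactly in the case that we call flat. Theorem~\ref{thm:bench} says on which side of that case gradient descent realizes an improvement. Part (a) does not conflict with the dominance of gradient descent over ridge regression established by \citet{Wu}, which holds up to constant factors.

\section{Data-driven tuning parameter selection}\label{sec:tuning}

\subsection{The plug-in penalty without random effects}

Following \citet{Dicker}, \citet{SS} tune RGD with $\gamma_n\hat\sigma_n^2/\hat\tau_n^2$, truncated to a compact subinterval of $(0,\infty)$. Here $\hat m_k=p^{-1}\tr(\hat\Sigma_n^k)$ and
\[
\hat\tau_n^2=\frac{n^{-2}\|X^\top y\|_2^2-\gamma_n\hat m_1n^{-1}\|y\|_2^2}{\hat m_2-\gamma_n\hat m_1^2},\qquad
\hat\sigma_n^2=\frac{\|y\|_2^2}n-\hat m_1\hat\tau_n^2.
\]
For a general signal, these statistics do not estimate $\|\beta\|_2^2$ and $\sigma^2$ consistently. The resulting penalty can nevertheless be compared with $\lambda_c$.

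\begin{theorem}\label{thm:plug}
Consider Assumptions \textup{(A1)--(A5)} and put $\bar B=(\gamma m_2)^{-1}\int a^2dG$. Then
\[
\gamma_n\hat\sigma_n^2/\hat\tau_n^2\pto\lambda_D:=V/\bar B-\gamma m_1.
\]
If the signal is anti-aligned, then $\lambda_D>0$ and $\lambda_D\ge\lambda_c$. If it is aligned but not flat, and $\lambda_D>0$, then $\lambda_D<\lambda_c$.
\end{theorem}

Suppose that the truncation interval contains $\lambda_D$. By Lemma~\ref{lem:limit}, the data-driven algorithm of \citet{SS} then has a monotone limiting error curve for every anti-aligned signal, and a non-monotone one for every aligned signal that is not flat.

\subsection{Estimating the critical penalty}

Fix a budget of $M\ge1$ iterations and a smallest admissible penalty $\lambda_{\min}>0$. By Theorem~\ref{thm:main}(a), the smallest admissible penalty at which none of the $M$ steps is harmful is
\[
\lambda^{(M)}=\max\{\lambda_{\min},\lambda_0,\ldots,\lambda_{M-1}\}.
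\]
It increases to $\max\{\lambda_{\min},\lambda_c\}$ as $M\to\infty$.

To estimate it, draw $\varepsilon$ uniformly from $\{-1,1\}^n$, independently of the data. Put $\Theta=\hat sI_n-K$, $\mathbf a_0=\varepsilon$ and $\mathbf b_0=y$, and for $j<M$ compute
\[
\hat\alpha_j=\frac{\varepsilon^\top\Theta\mathbf a_j}n,\qquad
\mathbf a_{j+1}=\Theta\mathbf a_j-\hat\alpha_j\varepsilon,\qquad
\mathbf b_{j+1}=\Theta\mathbf b_j-\hat\alpha_jy.
\]
Define
\[
\hat\R_t(\lambda)=\frac1n\Bigl\|\sum_{j=0}^t\frac{\mathbf b_j}{(\hat s+\lambda)^j}\Bigr\|_2^2,\qquad
\hat\lambda^{(M)}=\inf\bigl\{\lambda\ge\lambda_{\min}:\hat\R_0(\lambda)\ge\cdots\ge\hat\R_M(\lambda)\bigr\},
\]
with $\hat\lambda^{(M)}=\lambda_{\min}$ if the set is empty.

\begin{theorem}\label{thm:tune}
Consider Assumptions \textup{(A1)--(A5)}. For fixed $M$, we have $\hat\lambda^{(M)}\pto\lambda^{(M)}$, and hence
\[
\sup_t\bigl|\ell(\hat\beta_t(\hat\lambda^{(M)}))-\R_t(\lambda^{(M)})\bigr|\pto0.
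\]
The limit is nonincreasing for $t\le M$. Moreover, for a constant $c$ that does not depend on $M$,
\[
\sup_{t<t'}\bigl\{\R_{t'}(\lambda^{(M)})-\R_t(\lambda^{(M)})\bigr\}\le c\Bigl(\frac{\bar s}{\bar s+\lambda_{\min}}\Bigr)^M.
\]
\end{theorem}

The recursion uses $2M$ products of $K$ with a vector, and $K$ need not be formed. For $M\le p$, the vectors $\mathbf b_j$ and their inner products therefore cost $O(Mnp)$ operations, the same order as one run of RGD. What remains is a problem about univariate polynomials whose size depends only on $M$. By comparison, the exact evaluation of $\hat m_2$ in the plug-in rule takes $O(np\min\{n,p\})$ operations.

Consistent risk estimates along the gradient descent path are due to \citet{PWT} and \citet{BT}. The statistic $\hat\R_t$ is of the same kind: it is an averaged form of the leave-one-out recursion of \citet[Theorem~1]{LGH}, who use that recursion to optimize over all polynomial filters. The new ingredient in Theorem~\ref{thm:tune} is the single sign change in Theorem~\ref{thm:main}(a), which turns consistency of the risk estimate into consistency of the penalty.

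\appendix

\section{Proofs of Section~\ref{sec:main}}

\subsection{The limiting error curve}

Put $\zeta(z)=-1/v(z)$. Rearranging \eqref{eq:MP}, and then letting $z\to-\lambda$, gives
\begin{equation}\label{eq:zeta}
z=\zeta(z)+\gamma m_1+\gamma\int\frac{a^2dH(a)}{\zeta(z)-a},\qquad
\kappa_\lambda-\lambda=\gamma\int\frac{a\kappa_\lambda}{a+\kappa_\lambda}\,dH(a).
\end{equation}
For $a\ge0$, the function $z+azv(z)$ maps $\mathbb C^+$ into itself and is asymptotic to $z$ along the imaginary axis. It is also analytic and negative on $(-\infty,0)$. Its reciprocal is therefore the Cauchy transform $\int(z-s)^{-1}d\omega_a(s)$ of a probability measure $\omega_a$ on $[0,\infty)$, which is weakly continuous in $a$. Writing $q_\lambda(s)=\lambda/(s+\lambda)$, we have $\omega_0=\delta_0$ and
\begin{equation}\label{eq:omega}
\int\frac{s\,d\omega_a(s)}{z-s}=\frac a{\zeta(z)-a},\qquad
\int q_\lambda\,d\omega_a=\frac{\kappa_\lambda}{a+\kappa_\lambda},\qquad
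\int s\,d\omega_a=a.
\end{equation}
The last identity follows from the second, since $\lambda(1-q_\lambda(s))\uparrow s$ and $\kappa_\lambda/\lambda\to1$ as $\lambda\to\infty$. Define three measures by
\[
\nu=\gamma\int a\,\omega_a\,dH(a),\qquad
\mu=\int a\,\omega_a\,dG(a),\qquad
\rho(ds)=\sigma^2\bar F(ds)+s\int\omega_a(ds)\,dG(a).
\]
By \eqref{eq:zeta} and \eqref{eq:omega},
\begin{equation}\label{eq:transforms}
\int q_\lambda\,d\nu=\kappa_\lambda-\lambda,\qquad
\int q_\lambda\,d\mu=\kappa_\lambda L(\lambda)-\sigma^2,\qquad
\int\frac{d\rho(s)}{s+\lambda}=L(\lambda).
\end{equation}
The total masses of $\nu,\mu,\rho$ are $\gamma m_1$, $V-\sigma^2$ and $V$. Also $\int s\,d\nu=\gamma m_2$ and $\int s\,d\mu=\int a^2dG$.

The measures $\bar F$ and $\gamma\int\omega_a\,dH$ both integrate $s/(s+\lambda)$ to $1-\lambda/\kappa_\lambda$, for every $\lambda>0$, so they agree on $(0,\infty)$. Consequently, on $(0,\infty)$,
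\begin{equation}\label{eq:ac}
\nu\ll\bar F\ll\rho,\quad\mu\ll\rho,\quad\bar F\ll\nu,\qquad
\text{and }\mu,\rho\ll\nu\text{ if }G\ll H\text{ on }(0,\infty).
\end{equation}

Let $\rho_n$ be the random measure with $\int f\,d\rho_n=y^\top f(K)y/n$. By Lemma~\ref{lem:loo}, its mass tends to $V$ and $\int(s+\lambda)^{-1}d\rho_n\to L(\lambda)$, in probability. Every subsequence has a further subsequence along which, almost surely, these limits hold for all rational $\lambda>0$ and $\limsup s_1\le\bar s$. Thus $\rho_n\to\rho$ weakly in probability, and $\rho$ is supported in $[0,\bar s]$. By \eqref{eq:ac}, so are $\bar F$, $\nu$ and $\mu$. In particular, $\bar s>0$.

Let $I=[0,2\bar s]$, and write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$. For $f\in C^1(I)$ and $\lambda>0$, set
\[
Tf(s)=f(s)-\int f[s,x]\,d\nu(x),\qquad
\Lambda_\lambda(f)=\int\frac{f(s)}{s+\lambda}\,\bigl\{d\mu(s)-L(\lambda)\,d\nu(s)\bigr\}.
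\]
The operator $T$ is bounded from $C^1(I)$ to $C(I)$. The span of $1$ and the functions $q_\lambda$ is dense in $C^1(I)$. Indeed, for $h>0$ it contains the $k$th forward difference of $j\mapsto(1+jhs)^{-1}$ at $j=0$. This is a nonzero multiple of $s^k/\prod_{j=1}^k(1+jhs)$, which tends to $s^k$ in $C^1(I)$ as $h\downarrow0$.

\begin{lemma}\label{lem:T}
Let $f\in C^1(I)$ and $\lambda>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $T1=1$, $Tq_\lambda=\kappa_\lambda/(s+\lambda)$ and $T(sf)=sTf-\int f\,d\nu$.
\item $\int Tf\,d\bar F=f(0)$ and $\int Tf\,d\rho=\sigma^2f(0)+\int f\,d\mu$.
\item If $f(0)=0$, then $\int(s+\lambda)^{-1}Tf\,d\rho=\Lambda_\lambda(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $q_\lambda[s,x]=-q_\lambda(x)/(s+\lambda)$, from \eqref{eq:transforms}, and from $(sf)[s,x]=sf[s,x]+f(x)$. Part (b) holds for $f=1$ and $f=q_\lambda$ by (a) and \eqref{eq:transforms}, and in general by density. For (c), put $w=f/(s+\lambda)$. By (a), $Tf=(s+\lambda)Tw-\int w\,d\nu$. Divide by $s+\lambda$, integrate against $\rho$, and use (b).
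\end{proof}

From now on, given $\lambda\ge0$, we write
\[
\eta=\frac1{\bar s+\lambda},\qquad\theta=\bar s-s,\qquad A=\eta\theta=1-\eta(s+\lambda),\qquad
\phi_t=\eta\sum_{j<t}A^j,\qquad r_t=1-s\phi_t.
\]
All of these except $\eta$ are functions of $s$, and
\begin{equation}\label{eq:rt}
r_t=A^t+\lambda\phi_t,\qquad(s+\lambda)r_t=\lambda+sA^t,\qquad r_t-r_{t+1}=\eta sA^t.
\end{equation}
For $\lambda>0$ let $r_\infty=q_\lambda$. We prove Lemma~\ref{lem:limit} with
\begin{equation}\label{eq:limit}
\R_t(\lambda)=\|h_t\|_\rho^2-\sigma^2,\qquad h_t=Tr_t.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Work on the event $s_1\le2\bar s$, whose probability tends to one. For $f,g\in C^1(I)$ put
\[
\delta(f)=f(0)\beta+f[\hat\Sigma_n,0]\frac{X^\top y}n,\qquad
\mathcal E_n(f,g)=\sigma^2f(0)g(0)+\delta(f)^\top\Sigma_n\delta(g).
\]
Then $\delta(1)=\beta$ and $\delta(q_\lambda)=\beta-\hat\beta_\infty(\lambda)$. Lemma~\ref{lem:loo}, Lemma~\ref{lem:T}(a) and $\rho_n\to\rho$ give
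\begin{equation}\label{eq:form}
\mathcal E_n(f,g)\pto\langle Tf,Tg\rangle_\rho
\end{equation}
for $f,g$ in the span of $1$ and the $q_\lambda$. The norm of the bilinear form $\mathcal E_n$ on $C^1(I)$ is $O(1+\|y\|_2^2/n)=O_{\mathbb P}(1)$. By density, \eqref{eq:form} holds for all $f,g$, uniformly on compact subsets of $C^1(I)$.

Now $\beta-\hat\beta_t(\lambda)=\delta(r_t)$ if $r_t$ is formed with $\hat s$ in place of $\bar s$. For fixed $t$, the first claim follows. Let $\lambda>0$. For parameters in a small closed neighborhood $U$ of $(\lambda,\bar s)$, the function $|A|$ is bounded on $I$ by a constant smaller than one. By \eqref{eq:rt}, $r_t$ is then a continuous $C^1(I)$-valued function on the compact set $(\mathbb N_0\cup\{\infty\})\times U$. This proves $\R_t\to\R_\infty$ and the uniform convergence.

Finally, on the $X$-measurable event $s_1\le\hat s$ we have $\|\hat\beta_t(\lambda)\|_2^2\le\|\hat\beta_\infty(\lambda)\|_2^2\le\|y\|_2^2/(n\lambda)$. On this event, $\sup_t|\ell(\hat\beta_t(\lambda))-\R_t(\lambda)|$ is bounded in $L^2$ and hence tends to zero in $L^1$. The last claim follows by conditioning on $X$.
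\end{proof}

For $\phi\in C^1(I)$ we have $\mathcal E_n(s\phi,s\phi)\le C\|\phi(\hat\Sigma_n)X^\top y/n\|_2^2=C\int s\phi^2d\rho_n$. In the limit,
\begin{equation}\label{eq:bound}
\|T(s\phi)\|_\rho^2\le C\int s\phi^2\,d\rho.
\end{equation}

\subsection{Risk identities and the visible signal}

\begin{lemma}\label{lem:identities}
Let $\lambda>0$, $d_t=T(sA^t)$ and $N_t=\lambda+\int r_t\,d\nu$, so that $N_t\ge\lambda$. Then
\begin{equation}\label{eq:step}
\R_t(\lambda)-\R_{t+1}(\lambda)=\eta\int\Bigl(\frac2{s+\lambda}-\eta\Bigr)d_t^2\,d\rho+2\eta N_t\,\Lambda_\lambda(sA^t).
\end{equation}
For $r\in C^1(I)$ with $r(0)=1$,
\begin{equation}\label{eq:compare}
\|Tr\|_\rho^2-\sigma^2-\R_\infty(\lambda)=\|T(r-q_\lambda)\|_\rho^2+2\kappa_\lambda\Lambda_\lambda(r-q_\lambda).
\end{equation}
Moreover,
\begin{equation}\label{eq:deriv}
\R_\infty'(\lambda)=2\kappa_\lambda\Lambda_\lambda\bigl(s(s+\lambda)^{-2}\bigr).
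\end{equation}
\end{lemma}

\begin{proof}
Applying $T$ to \eqref{eq:rt} gives $(s+\lambda)h_t=N_t+d_t$ and $h_{t+1}=h_t-\eta d_t$. Hence
\[
h_t^2-h_{t+1}^2=\eta\Bigl(\frac2{s+\lambda}-\eta\Bigr)d_t^2+2\eta N_t\frac{d_t}{s+\lambda},
\]
and \eqref{eq:step} follows from Lemma~\ref{lem:T}(c). Lemma~\ref{lem:T} also gives $\langle Tf,Tq_\lambda\rangle_\rho=\kappa_\lambda\Lambda_\lambda(f)$ whenever $f(0)=0$. Taking $f=r-q_\lambda$ yields \eqref{eq:compare}. Taking $f=\partial_\lambda q_\lambda=s(s+\lambda)^{-2}$ yields \eqref{eq:deriv}.
\end{proof}

\begin{lemma}\label{lem:B}
The function $\zeta$ extends continuously to the real line. The set $S=\{s\in\mathbb R:\Im\zeta(s)>0\}$ is a nonempty open subset of $(0,\bar s)$. The restriction of $\nu$ to $(0,\infty)$ is carried by $S$ and has a positive density there. On $S$,
\[
d\mu=B\,d\nu,\qquad B(s)=\int\frac{a^2dG(a)}{|\zeta(s)-a|^2},\qquad\inf_SB=B_*.
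\]
For aligned signals $B$ is nondecreasing, and for anti-aligned signals it is nonincreasing. The monotonicity is strict unless the signal is flat. In both cases, $\mu$ and $\rho$ are carried by $S\cup\{0\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:biane} with $d\chi=\gamma a^2dH$. By \eqref{eq:zeta}, $\Psi(\zeta(z))=z-\gamma m_1$ for $z\in\mathbb C^+$. Since $\Im\Psi(\zeta)=\Im\zeta\,(1-\int|\zeta-a|^{-2}d\chi)$, we have $\zeta(z)\in\mathcal D$. Thus $\zeta$ is the inverse of $\Psi+\gamma m_1$ on $\mathcal D$. It extends continuously to the real line, its real part is strictly increasing there, and $\zeta(S)=\Gamma$.

By \eqref{eq:zeta} and \eqref{eq:omega}, the Cauchy transforms of $s\,d\nu$ and $s\,d\mu$ are $z-\gamma m_1-\zeta(z)$ and $\int a^2(\zeta(z)-a)^{-1}dG$. Stieltjes inversion shows that $s\,d\nu$ has density $\Im\zeta(s)/\pi$ on the whole line, and that $s\,d\mu$ has density $B(s)\Im\zeta(s)/\pi$ on $S$. As $s\,d\nu$ is a nonzero measure on $[0,\bar s]$, this proves the claims for general signals.

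Let $dG=b\,dH$ on $(0,\infty)$, let $s<s'$ be points of $S$, and put $\zeta=\zeta(s)$ and $\zeta'=\zeta(s')$. The function
\[
\Delta(a)=\frac{a^2}{|\zeta'-a|^2}-\frac{a^2}{|\zeta-a|^2}
\]
satisfies $\int\Delta\,dH=0$, because $\zeta,\zeta'\in\Gamma$. For $a>0$ it has the sign of $2a(\Re\zeta'-\Re\zeta)+|\zeta|^2-|\zeta'|^2$, that is, the sign of $a-a_0$ for some $a_0$. Since the integral vanishes, $a_0>0$. Therefore
\[
B(s')-B(s)=\int_{(0,\infty)}\bigl(b(a)-b(a_0)\bigr)\Delta(a)\,dH(a).
\]
For monotone $b$ the integrand has one sign, and the integral vanishes only if $b$ is $H$-almost everywhere constant on $(0,\infty)$. The last claim follows from \eqref{eq:ac}.
\end{proof}

In the situation of Remark~\ref{rem:edge}, $\Gamma$ has no point with real part at most $\zeta_-$. It has a point above every $x$ slightly larger than $\zeta_-$, and this point tends to $\zeta_-$ as $x\downarrow\zeta_-$, by the continuity in Lemma~\ref{lem:biane}. Since $B$ is nondecreasing, \eqref{eq:edge} follows.

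We also note that $\rho$ has infinite support, by \eqref{eq:ac} and Lemma~\ref{lem:B}. Hence no nonzero rational function vanishes $\rho$-almost everywhere.

\subsection{The main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (a) in four steps.

\emph{Step 1: large penalties.} Let $\lambda>0$ and $\lambda\ge\lambda^\sharp$, so that $L(\lambda)\le B_*$. By Lemma~\ref{lem:B}, $\mu-L(\lambda)\nu$ is a nonnegative measure on $(0,\bar s]$. On $[0,\bar s]$ we have $A\ge0$ and $2/(s+\lambda)>\eta$. Both terms in \eqref{eq:step} are thus nonnegative, and $\R_t(\lambda)\ge\R_{t+1}(\lambda)$ for all $t$.

\emph{Step 2: a polynomial recursion.} Put
\[
\alpha_0=\bar s-\gamma m_1,\qquad\alpha_j=\int s\theta^{j-1}d\nu\quad(j\ge1),\qquad
P_0=1,\qquad P_{j+1}(x)=xP_j(x)-\alpha_j.
\]
These objects do not depend on $\lambda$. All $\alpha_j$ are positive. For $j\ge1$ this follows from Lemma~\ref{lem:B}. For $j=0$, Lemma~\ref{lem:T} gives $T(s)=s-\gamma m_1$ and $\int s\,d\bar F=\gamma m_1$. This mean is smaller than $\bar s$, because $\bar F$ charges $S$.

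We have $T(s)=-P_1(\theta)$, and $T(\theta f)=\theta Tf+\int f\,d\nu$ by Lemma~\ref{lem:T}(a). Induction yields
\begin{equation}\label{eq:TP}
T(s\theta^j)=-P_{j+1}(\theta).
\end{equation}
At $s=0$, Lemma~\ref{lem:T}(a) turns this into $P_{j+1}(\bar s)=\int\theta^jd\nu>0$. Let $\xi=\bar s+\lambda=1/\eta$. From \eqref{eq:rt}, \eqref{eq:TP} and $P_{j+1}[\theta,\xi]=\xi P_j[\theta,\xi]+P_j(\theta)$ we get
\begin{equation}\label{eq:hP}
h_k=\sum_{j=0}^k\xi^{-j}P_j(\theta)=\xi^{-k}P_{k+1}[\theta,\xi].
\end{equation}

\emph{Step 3: factoring the gain from one step.} Fix $t$. The function $x^{-t-1}P_{t+1}(x)=1-\sum_{j\le t}\alpha_jx^{-j-1}$ increases strictly from $-\infty$ to $1$ on $(0,\infty)$. So $P_{t+1}$ has a unique positive root $x_0$, and $x_0<\bar s$. Put $c_j=P_j(x_0)$. The numbers
\begin{equation}\label{eq:cj}
c_jx_0^{-j}=1-\sum_{i<j}\alpha_ix_0^{-i-1},\qquad0\le j\le t+1,
\end{equation}
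decrease strictly from $1$ to $0$. For $i\le t+1$ define
\[
Q_i(x)=P_{i+1}[x,x_0]=\sum_{j=0}^ic_jx^{i-j}.
\]
Then $Q_{i+1}=xQ_i+c_{i+1}$ for $i\le t$, and in particular $Q_{t+1}=xQ_t$. Also $P_{t+1}=(x-x_0)Q_t$, and $Q_t>0$ on $[0,\infty)$.

Since $P_{k+1}-(x-x_0)Q_k$ is constant, \eqref{eq:hP} gives, for $k\in\{t,t+1\}$,
\[
h_k=\xi^{-k}Q_k(\xi)\Bigl\{1+(\theta-x_0)\frac{Q_k[\theta,\xi]}{Q_k(\xi)}\Bigr\}.
\]
The factor $\xi^{-k}Q_k(\xi)$ is the same for both values of $k$. Multiply $h_t+h_{t+1}$ by $h_t-h_{t+1}=-\xi^{-t-1}(\theta-x_0)Q_t(\theta)$ and integrate. This gives
\begin{equation}\label{eq:factor}
\R_t(\lambda)-\R_{t+1}(\lambda)=\xi^{-2t-1}Q_t(\xi)\,\Phi(\xi),
\end{equation}
where
\[
\Phi(\xi)=-2\int P_{t+1}(\theta)\,d\rho-\int(\theta-x_0)^2Q_t(\theta)\Bigl\{\frac{Q_t[\theta,\xi]}{Q_t(\xi)}+\frac{Q_{t+1}[\theta,\xi]}{Q_{t+1}(\xi)}\Bigr\}d\rho.
\]

\emph{Step 4: $\Phi$ is strictly increasing on $[\bar s,\infty)$.} Let $i\le t$ and $\xi\ge x_0$. The polynomial $Q_i$ has degree $i$ and nonnegative coefficients, so $Q_i'(\xi)\le iQ_i(\xi)/\xi$. By the monotonicity in \eqref{eq:cj}, $Q_i(\xi)\ge Q_i(x_0)\ge(i+1)c_{i+1}/x_0$. Therefore
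\[
\frac d{d\xi}\frac{Q_{i+1}(\xi)}{Q_i(\xi)}=1-\frac{c_{i+1}Q_i'(\xi)}{Q_i(\xi)^2}\ge1-\frac{ix_0}{(i+1)\xi}>0.
\]
It follows that $Q_i(\xi)/Q_k(\xi)$ is strictly decreasing for $i<k\le t+1$. The recursion for the $Q_i$ gives
\[
\frac{Q_k[\theta,\xi]}{Q_k(\xi)}=\sum_{i<k}\theta^{k-1-i}\frac{Q_i(\xi)}{Q_k(\xi)}.
\]
For every $\theta\ge0$, the expression in braces in $\Phi$ is thus strictly decreasing in $\xi$; strictness comes from the term with $k=t+1$ and $i=t$. Its weight $(\theta-x_0)^2Q_t(\theta)$ is positive on the support of $\rho$, except at one point at most. Hence $\Phi$ is strictly increasing, and it is clearly continuous.

Define $\lambda_t=\inf\{\lambda>0:\Phi(\bar s+\lambda)\ge0\}$. Step~1 gives $\lambda_t\le\lambda^\sharp$, and \eqref{eq:factor} gives the asserted sign. This proves (a).

For (b), let $0<\lambda<\lambda^\sharp$, so that $L(\lambda)>B_*$, and put $s_-=\inf S$. Choose $s'\in S$ with $B(s')<L(\lambda)$. Since $0<A(s_-)<1$, we can choose $s''\in S\cap(s_-,s')$ with $A(s'')>A(s_-)^2$. By Lemma~\ref{lem:B}, $B-L(\lambda)$ is at most a negative constant on $S\cap(s_-,s']$, and $\nu((s_-,s''])>0$. Hence there are $c,c'>0$ such that, for all $t$,
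\[
\Lambda_\lambda(sA^t)=\int_S\frac{sA^t}{s+\lambda}\bigl(B-L(\lambda)\bigr)d\nu\le-cA(s'')^t+c'A(s')^t.
\]
Here $A(s')<A(s'')$. The measure $\rho$ has no mass in $(0,s_-)$, so \eqref{eq:bound} shows that the first term in \eqref{eq:step} is $O(A(s_-)^{2t})=o(A(s'')^t)$. As $N_t\ge\lambda$, the right side of \eqref{eq:step} is negative for all large $t$. Thus $\lambda<\lambda_c$. Together with (a), this proves (b).

For (c), the definition of $\Gamma$ gives $B_*=\tau^2/\gamma$. By \eqref{eq:zeta}, $L(\lambda)-\tau^2/\gamma=(\sigma^2-\lambda\tau^2/\gamma)/\kappa_\lambda$. So $\lambda^\sharp=\lambda^*$, and (b) applies.
\end{proof}

For the remaining proofs, recall $\bar B=(\gamma m_2)^{-1}\int a^2dG=\int s\,d\mu/\int s\,d\nu$. For aligned and anti-aligned signals, $\bar B$ is the average of $B$ with respect to $s\,d\nu$, so $\bar B\ge B_*$. For anti-aligned signals, apply Chebyshev's inequality under $a^2dH/m_2$ to $b(a)$ and $1/(a(a+\kappa))$, and then to $b(a)$ and $1/a$. For $\kappa>0$ this gives
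\begin{equation}\label{eq:cheb}
\int\frac{a\,dG}{a+\kappa}\ge\bar B\gamma\int\frac{a\,dH}{a+\kappa},\qquad\int a\,dG\ge\bar B\gamma m_1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
(a) By \eqref{eq:cheb} and \eqref{eq:zeta}, $L(\lambda)\ge\bar B+(\sigma^2-\lambda\bar B)/\kappa_\lambda$ for all $\lambda>0$. In particular, $L(0+)>B_*$.

Fix $t\ge1$ and $\lambda\ge0$. We construct a ridge penalty $\lambda'>0$ with $\R_\infty(\lambda')<\R_t(\lambda)$. The function
\[
\psi=\frac{r_t}{\phi_t}=\lambda+\frac{A^t}{\eta\sum_{j<t}A^j}
\]
is continuous and strictly decreasing on $[0,\bar s]$, and positive on $[0,\bar s)$. For every $\lambda'>0$,
\begin{equation}\label{eq:cross}
r_t(s)-q_{\lambda'}(s)=\frac{s\phi_t(s)}{s+\lambda'}\bigl(\psi(s)-\lambda'\bigr).
\end{equation}
Extend the nonincreasing function $B$ to $[0,\bar s)$ by $\tilde B(s)=\inf\{B(x):x\in S,\ x\le s\}$, with $\inf\emptyset=\infty$. Since $L\circ\psi$ is increasing, the set $\{s\in[0,\bar s):\tilde B(s)\ge L(\psi(s))\}$ is an interval containing $0$. Let $s_*$ be its right endpoint and put $\lambda'=\psi(s_*)$. If $\lambda'$ were zero, then $s_*=\bar s$, and letting $s\uparrow\bar s$ would give $B_*\ge L(0+)$. Hence $\lambda'>0$.

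Let $s\in S$. If $s<s_*$, then $B(s)\ge\tilde B(x)\ge L(\psi(x))$ for all $x\in(s,s_*)$, so $B(s)\ge L(\lambda')$. If $s>s_*$, then $B(s)\le\tilde B(x)<L(\psi(x))$ for all $x\in(s_*,s)$, so $B(s)\le L(\lambda')$. By \eqref{eq:cross}, $(r_t-q_{\lambda'})(B-L(\lambda'))\ge0$ on $S$, and therefore $\Lambda_{\lambda'}(r_t-q_{\lambda'})\ge0$. The rational function $T(r_t-q_{\lambda'})=h_t-\kappa_{\lambda'}/(s+\lambda')$ is nonzero, as $h_t$ is a polynomial. Now \eqref{eq:compare} gives $\R_t(\lambda)>\R_\infty(\lambda')\ge\R^*$.

Next let $\lambda=\lopt$. By \eqref{eq:deriv}, the nonincreasing function $B-L(\lambda)$ integrates to zero against $s(s+\lambda)^{-3}d\nu$. For $t\ge2\bar s/\lambda$, the function $(s+\lambda)^2A^t$ is nonincreasing on $[0,\bar s]$, since its logarithmic derivative is $2/(s+\lambda)-t/(\bar s-s)\le0$. Chebyshev's inequality gives $\Lambda_\lambda(sA^t)\ge0$. The first term in \eqref{eq:step} is positive, because $d_t$ is a nonzero polynomial by \eqref{eq:TP}. Thus $\R_t(\lambda)>\R_{t+1}(\lambda)$.

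(b) Here $B$ is strictly increasing. For any positive $\lambda\ge\lambda_c=\lambda^\sharp$, we therefore have $B>L(\lambda)$ on the open set $S$, and \eqref{eq:deriv} gives $\R_\infty'(\lambda)>0$. Hence $\lopt<\lambda_c$. By Theorem~\ref{thm:main}(b), $\R_t(\lopt)$ is eventually strictly increasing, and its limit is $\R^*$.
\end{proof}

\section{Proofs of Section~\ref{sec:tuning}}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
By (A5), the moments of $\rho_n$ and of the spectral distribution of $K$ converge in probability to those of $\rho$ and $\bar F$. The spectral distribution of $K$ has mean $\gamma_n\hat m_1$ and variance $\gamma_n(\hat m_2-\gamma_n\hat m_1^2)$. By Lemma~\ref{lem:T}, both $T(s)=s-\gamma m_1$ and $T(s^2)=s^2-\gamma m_1s-\gamma m_2$ integrate to zero against $\bar F$. So $\bar F$ has mean $\gamma m_1$ and variance $\gamma m_2$. It follows that
\[
\hat\tau_n^2\pto\frac1{m_2}\int T(s)\,d\rho=\frac1{m_2}\int s\,d\mu=\gamma\bar B,\qquad
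\hat\sigma_n^2\pto V-\gamma m_1\bar B.
\]
This proves the convergence.

Suppose that the signal is aligned or anti-aligned, and that $\lambda=\lambda_D>0$. We compute $\Lambda_\lambda(s)$ in two ways. By Lemma~\ref{lem:T}(c) and $V=(\lambda+\gamma m_1)\bar B$,
\begin{equation}\label{eq:L0}
\Lambda_\lambda(s)=\int\frac{s-\gamma m_1}{s+\lambda}\,d\rho=(\lambda+\gamma m_1)\bigl(\bar B-L(\lambda)\bigr).
\end{equation}
By the definition of $\Lambda_\lambda$ and \eqref{eq:transforms},
\[
\Lambda_\lambda(s)=\int_S\frac{B-\bar B}{s+\lambda}\,s\,d\nu+(\lambda+\gamma m_1-\kappa_\lambda)\bigl(\bar B-L(\lambda)\bigr).
\]
Subtracting gives
\begin{equation}\label{eq:cov}
\kappa_\lambda\bigl(\bar B-L(\lambda)\bigr)=\int_S\frac{B-\bar B}{s+\lambda}\,s\,d\nu.
\end{equation}
Up to a positive factor, the right side is the covariance of $B$ and $1/(s+\lambda)$ under the normalized measure $s\,d\nu$.

For an anti-aligned signal, \eqref{eq:cheb} gives $\lambda_D\ge\sigma^2/\bar B>0$. The covariance is nonnegative, so $\Lambda_\lambda(s)\ge0$ by \eqref{eq:L0} and \eqref{eq:cov}. In other words, the nonincreasing function $B-L(\lambda)$ has nonnegative integral against $s(s+\lambda)^{-1}d\nu$. As $A^t$ is nonnegative and nonincreasing, Chebyshev's inequality yields $\Lambda_\lambda(sA^t)\ge0$ for all $t$. By \eqref{eq:step} and Theorem~\ref{thm:main}(a), $\lambda_D\ge\lambda_c$.

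For an aligned signal that is not flat, $B$ is strictly increasing and the covariance is negative. Then $L(\lambda_D)>\bar B\ge B_*$, so $\lambda_D<\lambda^\sharp=\lambda_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tune}]
Given $X$, the variable $\varepsilon^\top\Theta^k\varepsilon/n$ has mean $\tr(\Theta^k)/n$ and variance at most $2\|\Theta\|_2^{2k}/n$. It thus converges in probability to $\int\theta^kd\bar F$. By \eqref{eq:TP} and Lemma~\ref{lem:T}(b), $\int P_{j+1}(\theta)\,d\bar F=0$, that is, $\alpha_j=\int\theta P_j(\theta)\,d\bar F$.

Define $\hat P_j$ as $P_j$, with $\hat\alpha_i$ in place of $\alpha_i$. Then $\mathbf a_j=\hat P_j(\Theta)\varepsilon$ and $\mathbf b_j=\hat P_j(\Theta)y$. Induction on $j$ gives $\hat\alpha_j\pto\alpha_j$, and hence $\mathbf b_i^\top\mathbf b_j/n\pto\langle P_i(\theta),P_j(\theta)\rangle_\rho$. By \eqref{eq:hP},
\begin{equation}\label{eq:unif}
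\max_{t\le M}\ \sup_{\lambda\ge\lambda_{\min}}\bigl|\hat\R_t(\lambda)-\sigma^2-\R_t(\lambda)\bigr|\pto0.
\end{equation}

Let $h>0$. At $\lambda^{(M)}+h$, each of the first $M$ steps strictly lowers the limiting error, by Theorem~\ref{thm:main}(a). With probability tending to one, this penalty therefore belongs to the set defining $\hat\lambda^{(M)}$. If $\lambda^{(M)}-h\ge\lambda_{\min}$, choose $t<M$ with $\lambda_t=\lambda^{(M)}$. The continuous function $\R_t-\R_{t+1}$ is negative on the compact interval $[\lambda_{\min},\lambda^{(M)}-h]$. By \eqref{eq:unif}, with probability tending to one, no point of this interval belongs to the set. Thus $\hat\lambda^{(M)}\pto\lambda^{(M)}$. The next two claims follow from Lemma~\ref{lem:limit} and Theorem~\ref{thm:main}(a).

For the last claim, put $\vartheta=\bar s/(\bar s+\lambda_{\min})$ and let $\lambda\ge\lambda_{\min}$. Since $r_t-q_\lambda=sA^t/(s+\lambda)$, \eqref{eq:bound} gives $\|T(r_t-q_\lambda)\|_\rho^2\le CV\vartheta^{2t}/\lambda_{\min}$. By \eqref{eq:zeta}, $\kappa_\lambda\le\lambda+\gamma m_1$, so $\|Tq_\lambda\|_\rho\le(1+\gamma m_1/\lambda_{\min})\sqrt V$. Hence $|\R_t(\lambda)-\R_\infty(\lambda)|\le c'\vartheta^t$, where $c'$ depends on neither $t$ nor $\lambda$. Now take $\lambda=\lambda^{(M)}$ and $t<t'$. If $t'\le M$, then $\R_{t'}\le\R_t$. Otherwise $\R_{t'}-\R_t\le\R_{t'}-\R_{\max\{t,M\}}\le2c'\vartheta^M$.
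\end{proof}

\section{Further technical results}

The first lemma is a two-penalty version of the consistency of generalized cross-validation for ridge regression; compare \citet{PWRT}. Its proof uses the standard leave-one-out method.

\begin{lemma}\label{lem:loo}
Consider Assumptions \textup{(A1)--(A4)}. For $0<\lambda<\infty$ put $\delta_\lambda=\beta-\hat\beta_\infty(\lambda)$ and $e_\lambda=\kappa_\lambda(K+\lambda I_n)^{-1}y$. Put $\delta_\infty=\beta$ and $e_\infty=y$. Then, for $\lambda,\lambda'\in(0,\infty]$,
\[
\frac1ne_\lambda^\top e_{\lambda'}=\sigma^2+\delta_\lambda^\top\Sigma_n\delta_{\lambda'}+o_{\mathbb P}(1).
\]
Moreover, $y^\top(K+\lambda I_n)^{-1}y/n\pto L(\lambda)$ for $0<\lambda<\infty$.
\end{lemma}

\begin{proof}
The vectors $\tilde x_i=(u_i,x_i^\top)^\top$ are independent, with covariance matrix $\Omega=\operatorname{diag}(\sigma^2,\Sigma_n)$. They satisfy $\E(\tilde x_i^\top w)^4\le c\|w\|_2^4$ for deterministic $w$.

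Call a random vector $w$ \emph{stable} if there are vectors $w^{(i)}$ and $w^{(ij)}$, $i\ne j$, with the following properties. They are functions of the observations other than $i$, and other than $i$ and $j$, respectively. Their Euclidean norms and that of $w$ are bounded in $L^4$. The norms of $w-w^{(i)}$ and $w^{(i)}-w^{(ij)}$ are $O(n^{-1/2})$ in $L^4$. All bounds are uniform in $i$ and $j$. We claim that, for stable $w$ and $\tilde w$,
\begin{equation}\label{eq:stable}
\frac1n\sum_{i=1}^n(\tilde x_i^\top w^{(i)})(\tilde x_i^\top\tilde w^{(i)})=w^\top\Omega\tilde w+o_{\mathbb P}(1).
\end{equation}
Let $D_i=w^{(i)\top}(\tilde x_i\tilde x_i^\top-\Omega)\tilde w^{(i)}$, and define $D_{ij}$ likewise with $w^{(ij)}$ and $\tilde w^{(ij)}$. Conditioning on the observations other than $i$ and using the Cauchy--Schwarz inequality gives $\E D_i^2=O(1)$ and $\E(D_i-D_{ij})^2=O(1/n)$. Both $D_i$ and $D_{ij}$ integrate to zero over $\tilde x_i$, and $D_{ij}$ does not depend on $\tilde x_j$. Hence, for $i\ne j$,
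\[
\E(D_iD_j)=\E\{(D_i-D_{ij})(D_j-D_{ji})\}=O(1/n).
\]
So $n^{-1}\sum_iD_i\to0$ in $L^2$. Since $w^{(i)\top}\Omega\tilde w^{(i)}-w^\top\Omega\tilde w$ is $O(n^{-1/2})$ in $L^2$, \eqref{eq:stable} follows.

Fix $0<\lambda<\infty$. We show that $(1,\delta_\lambda^\top)^\top$ is stable, with $\delta_\lambda^{(i)}$ and $\delta_\lambda^{(ij)}$ obtained by deleting observations and keeping the normalization $1/n$. Comparing the ridge objective with its value at zero shows that all these ridge fits have squared norm at most $\|y\|_2^2/(n\lambda)$. This gives the $L^4$ bounds on the vectors. It also bounds the residuals $\epsilon_i=u_i+x_i^\top\delta_\lambda^{(i)}$ in $L^4$. Let
\[
W_i=(\hat\Sigma_n-x_ix_i^\top/n+\lambda I_p)^{-1},\qquad g_i=x_i^\top W_ix_i/n,\qquad k_i=\lambda(1+g_i).
\]
The Sherman--Morrison formula gives
\[
\delta_\lambda^{(i)}-\delta_\lambda=\frac{W_ix_i\,\epsilon_i}{n(1+g_i)},\qquad
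\bigl[(K+\lambda I_n)^{-1}y\bigr]_i=\frac{\epsilon_i}{k_i},\qquad
\bigl[(K+\lambda I_n)^{-1}\bigr]_{ii}=\frac1{k_i}.
\]
As $\|W_ix_i\|_2^2\le ng_i/\lambda$, we get $\|\delta_\lambda^{(i)}-\delta_\lambda\|_2^2\le\epsilon_i^2/(n\lambda)$. The same argument applies to a second deletion, which proves stability.

Let $\bar k=\lambda+\lambda\tr\{\Sigma_n(\hat\Sigma_n+\lambda I_p)^{-1}\}/n$. Given $W_i$, the variable $g_i$ has mean $\tr(\Sigma_nW_i)/n$ and variance $O(1/n)$. Replacing $W_i$ by the full resolvent changes this mean by at most $C/(n\lambda)$. Thus $\max_i\E(k_i-\bar k)^2\to0$. All $k_i$ and $\bar k$ are at least $\lambda$, and
\[
\frac1n\sum_i\frac1{k_i}=\frac1n\tr(K+\lambda I_n)^{-1}\pto\frac1{\kappa_\lambda}.
\]
So $1/k_i\to1/\kappa_\lambda$ in $L^2$, uniformly in $i$, and by boundedness also in $L^4$. Consequently
\begin{equation}\label{eq:resid}
\frac1n\sum_i\bigl((e_\lambda)_i-\epsilon_i\bigr)^2=\frac1n\sum_i\epsilon_i^2\Bigl(\frac{\kappa_\lambda}{k_i}-1\Bigr)^2\pto0.
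\end{equation}
Bounded deterministic vectors are stable, and $y_i=u_i+x_i^\top\delta_\infty$. The first claim now follows from \eqref{eq:stable} and \eqref{eq:resid}.

For the second claim, put $w=(\Sigma_n+\kappa_\lambda I_p)^{-1}\Sigma_n\beta$. Apply \eqref{eq:stable} to $(0,w^\top)^\top$ and $(1,\delta_\lambda^\top)^\top$. Together with \eqref{eq:resid} and $\kappa_\lambda\hat\beta_\infty(\lambda)=X^\top e_\lambda/n$, this gives
\[
\kappa_\lambda w^\top(\beta-\delta_\lambda)=\frac1n(Xw)^\top e_\lambda=w^\top\Sigma_n\delta_\lambda+o_{\mathbb P}(1).
\]
Hence $\beta^\top\Sigma_n\delta_\lambda=\kappa_\lambda w^\top\beta+o_{\mathbb P}(1)$, and $w^\top\beta\to\int a(a+\kappa_\lambda)^{-1}dG$. The first claim with $\lambda'=\infty$ yields $y^\top e_\lambda/n\pto\kappa_\lambda L(\lambda)$.
\end{proof}

The last lemma is due to \citet{Biane} and is quoted without proof. In his notation, $\chi$ is a probability measure multiplied by the variance of the semicircular law.

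\begin{lemma}[\citealp{Biane}]\label{lem:biane}
Let $\chi$ be a nonzero finite measure on $\mathbb R$ with compact support, and put
\[
\Psi(\zeta)=\zeta+\int\frac{d\chi(a)}{\zeta-a},\qquad
\mathcal D=\Bigl\{\zeta\in\mathbb C^+:\int\frac{d\chi(a)}{|\zeta-a|^2}<1\Bigr\}.
\]
Then $\mathcal D$ is the region above the graph of a continuous function $g:\mathbb R\to[0,\infty)$. The function $\Psi$ maps $\mathcal D$ conformally onto $\mathbb C^+$ and extends to a homeomorphism from $\overline{\mathcal D}$ onto $\mathbb C^+\cup\mathbb R$. The map $x\mapsto\Psi(x+ig(x))$ is an increasing homeomorphism of $\mathbb R$.
\end{lemma}

\end{document}
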